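# SHORT PROOFS OF WEAK AND STRONG CONVERGENCE OF FORWARD-BACKWARD SPLITTING METHODS IN UNIFORMLY CONVEX AND 2-UNIFORMLY SMOOTH BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give self-contained proofs of Luo's two convergence theorems for forward-backward splitting with an $m$-accretive and an inverse strongly accretive operator. The setting is that of the original paper: the space is uniformly convex and satisfies its standing smoothness assumption, which amounts to 2-uniform smoothness. The strong limit is found by minimizing a weighted mean of squared distances to the iterates. This removes the implicit approximating path, Reich's theorem on its convergence, and Maingé's case distinction. The proof of weak convergence also repairs a gap in the original argument.

2010 *Mathematics Subject Classification.* 47H06, 47H09, 47J25.

*Key words and phrases.* Accretive operator, forward-backward splitting, Halpern iteration, asymptotic center, sunny nonexpansive retraction.

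## 1. Introduction

Throughout, $E$ is a real uniformly convex and uniformly smooth Banach space with normalized duality mapping $j$. We write $\to$ for norm convergence and $\rightharpoonup$ for weak convergence. Given an $m$-accretive operator $A:E\to2^E$ and an $\alpha$-inverse strongly accretive mapping $B:E\to E$, we seek a point of
$$Z=\{x\in E:\ 0\in Ax+Bx\}.$$

Forward-backward splitting, which goes back to Lions and Mercier [10], approaches $Z$ through the mappings $S_r=(I+rA)^{-1}(I-rB)$. Its Banach space theory was developed by López, Martín-Márquez, Wang and Xu [11], and continued in [6, 15, 18]. Luo [12] considered the two schemes
$$x_{n+1}=\alpha_nTx_n+(1-\alpha_n)S_{r_n}x_n, \tag{1.1}$$
$$x_{n+1}=\alpha_nu+\lambda_nx_n+\delta_nS_{r_n}x_n, \tag{1.2}$$
where $T$ is nonexpansive, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. His or her paper makes the standing assumption "$\beta^*(t)\le ct$" (after Lemma 2.4 there), which provides a constant $c>1$ with
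$$\|x+h\|^2\le\|x\|^2+2\langle h,j(x)\rangle+c\|h\|^2\qquad(x,h\in E). \tag{1.3}$$
This is 2-uniform smoothness [20], and we assume it too. When solutions exist and the remaining parameters are suitably bounded, the theorems of [12] assert that (1.1) converges weakly and (1.2) strongly. We prove both in full. For (1.2), the bound $\limsup r_n<\alpha/c$ of [12] is relaxed to $\limsup r_n<2\alpha/c$.

The closest general result on (1.2) that we know is the theorem of Aoyama and Toyoda [1] on strongly nonexpansive sequences, which covers more spaces than ours. Its proof and that of [12] have the same three parts:

1. The limit $z$ is obtained from Reich's theorem [17] on the path $z_t=tu+(1-t)Sz_t$, where $S$ is nonexpansive.
2. Comparison with this path gives $\limsup\langle u-z,j(v_n-z)\rangle\le0$ for bounded approximate fixed point sequences $\{v_n\}$.
3. Maingé's lemma [13] handles the case where $\|x_n-z\|$ is not eventually monotone.

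Our proof uses none of these. It adapts the asymptotic center argument [7] that underlies Reich's theorem; see Takahashi and Ueda [19] for the Banach limit version, Morales [14] for the upper limit version, and Kohlenbach and Sipoş [9] for the uniformly convex case. Our contribution is to apply this argument to the iterates themselves, averaged with the weights that (1.2) generates. With these weights, one inequality yields convergence of the whole sequence. The existence of the sunny nonexpansive retraction onto $Z$ then follows as a consequence.

For (1.1), Step 2 of the proof in [12] infers $Tx_n-S_{r_n}x_n\to0$ from a summable bound on $\alpha_n(1-\alpha_n)\varphi(\|Tx_n-S_{r_n}x_n\|)$, where $\varphi$ is a convexity gauge. Since $\alpha_n\to0$, this bound gives only a subsequence. We instead compare each iterate with the next one at which the residual is small, in the spirit of crossing arguments for vanishing step sizes [2]. The comparison uses Reich's device [16] of estimating $\|tx_n+(1-t)p-q\|$. It shows both that weak cluster points are fixed by $T$ and that there is only one.

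Section 2 proves the auxiliary facts, all of which are known in some form. Section 3 contains the two theorems, and Section 4 gives an example.

## 2. Preliminaries

We use without proof only the following textbook facts. The space $E$ is reflexive. The mapping $j$, determined by $\langle x,j(x)\rangle=\|x\|^2=\|j(x)\|^2$, is single-valued, odd and continuous. Continuous convex functions are weakly lower semicontinuous.

The operator $A$ is *accretive* if $\langle x'-y',j(x-y)\rangle\ge0$ whenever $x'\in Ax$ and $y'\in Ay$. It is *$m$-accretive* if, in addition, $I+rA$ is onto for every $r>0$. Then $J_r=(I+rA)^{-1}$ is a nonexpansive mapping defined on $E$. The mapping $B$ is *$\alpha$-inverse strongly accretive*, with $\alpha>0$, if
$$\langle Bx-By,j(x-y)\rangle\ge\alpha\|Bx-By\|^2\qquad(x,y\in E).$$
Since $y=S_rx$ means $x-rBx-y\in rAy$, we have $\operatorname{Fix}(S_r)=Z$.

To express uniform convexity, put
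$$\Delta(v,w)=\|v\|^2+\|w\|^2-\tfrac12\|v+w\|^2\ \ge\ \tfrac12(\|v\|-\|w\|)^2.$$
For bounded sequences,
$$\Delta(v_k,w_k)\to0\quad\Longrightarrow\quad v_k-w_k\to0. \tag{2.1}$$
Indeed, along any subsequence on which $\|v_k\|$ converges, $\|w_k\|$ and $\|(v_k+w_k)/2\|$ have the same limit, so uniform convexity applies. Writing $tv+(1-t)w=2t\,\frac{v+w}2+(1-2t)w$ and using convexity of $\|\cdot\|^2$, we also get
$$\|tv+(1-t)w\|^2\le t\|v\|^2+(1-t)\|w\|^2-t\Delta(v,w)\qquad(0\le t\le\tfrac12). \tag{2.2}$$

The first lemma, essentially from [11], serves both theorems.

**Lemma 2.1.** *Let $0<a\le b<2\alpha/c$. Then $S_r$ is nonexpansive for $r\in[a,b]$. If $p\in Z$, $r_k\in[a,b]$, $\{x_k\}$ is bounded and $\|x_k-p\|^2-\|S_{r_k}x_k-p\|^2\to0$, then*
$$x_k-S_{r_k}x_k\to0\quad\text{and}\quad x_k-S_ax_k\to0.$$

*Proof.* For any $x,p\in E$, put $v=x-p-r(Bx-Bp)$ and $w=S_rx-S_rp$. Accretivity gives $\langle v-w,j(w)\rangle\ge0$, that is, $\langle v+w,j(w)\rangle\ge2\|w\|^2$. Hence $\|v+w\|\ge2\|w\|$. Together with (1.3), this yields
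$$\|w\|^2+\Delta(v,w)\le\|v\|^2\le\|x-p\|^2-r(2\alpha-cr)\|Bx-Bp\|^2.$$
So $S_r$ is nonexpansive. For the given sequences, this inequality and (2.1) force $Bx_k-Bp\to0$ and $v_k-w_k\to0$. Therefore
$$x_k-S_{r_k}x_k=v_k-w_k+r_k(Bx_k-Bp)\to0.$$
Finally, $y=S_rx$ satisfies $y=J_a\big(y+\frac ar(x-y)-aBx\big)$. Thus $\|y-S_ax\|\le(1-\frac ar)\|x-y\|$, and $\|x-S_ax\|\le2\|x-S_rx\|$. □

The next two lemmas are needed only for weak convergence. They are a sequential form of Bruck's inequality [5] and Browder's demiclosedness principle [3]. The proofs are variants of the classical ones (see [8]).

**Lemma 2.2.** *Let $V_k:E\to E$ be nonexpansive, let $\{x_k\}$ and $\{y_k\}$ be bounded, and suppose that $\|x_k-y_k\|-\|V_kx_k-V_ky_k\|\to0$. Then, for $0<t\le\frac12$,*
$$V_k(tx_k+(1-t)y_k)-tV_kx_k-(1-t)V_ky_k\to0.$$

*Proof.* Put $z_k=V_k(tx_k+(1-t)y_k)$. The vectors $v_k=(z_k-V_ky_k)/t$ and $w_k=(V_kx_k-z_k)/(1-t)$ have norm at most $\|x_k-y_k\|$, and $tv_k+(1-t)w_k=V_kx_k-V_ky_k$. By (2.2) and (2.1), $v_k-w_k\to0$. The expression in the statement equals $t(1-t)(v_k-w_k)$. □

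**Lemma 2.3.** *If $V:E\to E$ is nonexpansive, $y_k\rightharpoonup q$ and $y_k-Vy_k\to0$, then $Vq=q$.*

*Proof.* After a translation, $q=0$. Every sequence as in the statement satisfies $\|V0\|\le2\limsup\|y_k\|$. Choose $k'\ge k$ with $\langle y_{k'},j(y_k)\rangle\le1/k$, and put $w_k=ty_{k'}+(1-t)y_k$ with $t=1/(1+c)$. Then $w_k\rightharpoonup0$, and $w_k-Vw_k\to0$ by Lemma 2.2. By (1.3),
$$\limsup\|w_k\|^2\le\big((1-t)^2+ct^2\big)\limsup\|y_k\|^2=\frac c{1+c}\limsup\|y_k\|^2.$$
Repeating the construction makes the upper limit arbitrarily small, so $V0=0$. □

The remaining facts are needed only for strong convergence. Let $\alpha_n\in[0,1]$ and $\sum\alpha_n=\infty$. Define the *means* of a real sequence $\{\xi_n\}$ by
$$\bar\xi_0=0,\qquad\bar\xi_n=(1-\alpha_n)\bar\xi_{n-1}+\alpha_n\xi_n. \tag{2.3}$$
Thus $\bar\xi_n$ is a linear combination of $\xi_1,\dots,\xi_n$ with nonnegative weights, whose sum $1-\prod_{i\le n}(1-\alpha_i)$ tends to $1$. The following comparison is the computation behind Xu's well-known lemma [21].

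**Lemma 2.4.** *If $s_{n+1}\le(1-\alpha_n)s_n+\alpha_n\xi_n$ for all large $n$, then $s_{n+1}\le\bar\xi_n+o(1)$.*

*Proof.* For large $n$ we have $s_{n+1}-\bar\xi_n\le(1-\alpha_n)(s_n-\bar\xi_{n-1})$. Iterate this, noting that $\prod_{i\ge N}(1-\alpha_i)=0$ for every $N$. □

A retraction $Q:E\to Z$ is *sunny* if $Q(Qu+t(u-Qu))=Qu$ for all $u\in E$ and $t\ge0$. We use the standard characterization [4].

**Lemma 2.5.** *Suppose that for each $u\in E$ there is $z\in Z$ with*
$$\langle u-z,j(z-p)\rangle\ge0\qquad(p\in Z). \tag{2.4}$$
*Then $z$ is determined by $u$, and $u\mapsto z$ is the unique sunny nonexpansive retraction of $E$ onto $Z$.*

*Proof.* If $z,z'$ correspond to $u,u'$, adding two instances of (2.4) gives $\|z-z'\|^2\le\langle u-u',j(z-z')\rangle$. So $u\mapsto z$ is well defined and nonexpansive. It is a sunny retraction because $z=u$ solves (2.4) for $u\in Z$, and (2.4) persists when $u$ is replaced by $z+t(u-z)$ with $t\ge0$.

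Conversely, let $Q$ be a sunny nonexpansive retraction onto $Z$, and let $z=Qu$. Then $\|z-p\|\le\|z-p+t(u-z)\|$ for $p\in Z$ and $t>0$. Squaring, applying (1.3) and letting $t\downarrow0$ gives (2.4). □

## 3. Main results

In both theorems, $E$ is uniformly convex and satisfies (1.3), $A$ is $m$-accretive, and $B$ is $\alpha$-inverse strongly accretive. The sequences $\{\alpha_n\}\subset[0,1]$ and $\{r_n\}\subset(0,\infty)$ satisfy

(i) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;

(ii) $0<\liminf r_n\le\limsup r_n<2\alpha/c$.

In the proofs we discard finitely many terms, so that $\alpha_n\le\frac12$ and $0<a\le r_n\le b<2\alpha/c$ for all $n$. We write $S=S_a$ and $y_n=S_{r_n}x_n$.

### 3.1. Weak convergence theorem

**Theorem 3.1.** *Under the assumptions above, let $T:E\to E$ be nonexpansive with $F=Z\cap\operatorname{Fix}(T)\ne\emptyset$. For every $x_1\in E$, the sequence (1.1) converges weakly to a point of $F$.*

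*Proof.* **Step 1. Every weak cluster point lies in $Z$.** For $p\in F$, put $e_n=\|x_n-p\|^2-\|y_n-p\|^2\ge0$ and $\Delta_n=\Delta(Tx_n-p,y_n-p)$. By (2.2),
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\tfrac12e_n-\alpha_n\Delta_n.$$
Hence $\|x_n-p\|$ is nonincreasing, $e_n\to0$ and $\sum\alpha_n\Delta_n<\infty$. Lemma 2.1 gives $x_n-y_n\to0$ and $x_n-Sx_n\to0$. Now apply Lemma 2.3.

**Step 2. Passing to an iterate almost fixed by $T$.** Define $\Delta_n$ using one fixed point of $F$, and put
$$\varepsilon_n=\Big(\frac1n+\sum_{i\ge n}\alpha_i\Delta_i\Big)^{1/2}\to0.$$
As $\sum\alpha_i=\infty$, there is a first index $m(n)\ge n$ with $\Delta_{m(n)}\le\varepsilon_n$. By minimality, $\varepsilon_n\sum_{n\le i<m(n)}\alpha_i\le\varepsilon_n^2$. Using also (2.1) and $x_n-y_n\to0$, we obtain
$$\sum_{n\le i<m(n)}\alpha_i\to0,\qquad x_{m(n)}-Tx_{m(n)}\to0. \tag{3.1}$$

**Step 3. Comparing cluster points.** We claim that $q=p$ whenever $m_k\ge n_k\to\infty$ and
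$$x_{n_k}\rightharpoonup q,\qquad x_{m_k}\rightharpoonup p\in F,\qquad\|Tq-q\|\sum_{n_k\le i<m_k}\alpha_i\to0. \tag{3.2}$$
Let $U_i=\alpha_iT+(1-\alpha_i)S_{r_i}$ and $V_k=U_{m_k-1}\cdots U_{n_k}$, an empty product being $I$. Then $V_k$ is nonexpansive, $V_kx_{n_k}=x_{m_k}$ and $V_kp=p$. Since $q\in Z$, we have $U_iq-q=\alpha_i(Tq-q)$, so
$$\|V_kq-q\|\le\sum_{n_k\le i<m_k}\|U_iq-q\|\to0.$$
Because $\|x_n-p\|$ converges, Lemma 2.2 applies to the pairs $x_{n_k},p$. For $0<t\le\frac12$ it gives
$$\begin{aligned}\|p-q+t(x_{m_k}-p)\|&=\|V_k(tx_{n_k}+(1-t)p)-V_kq\|+o(1)\\&\le\|p-q+t(x_{n_k}-p)\|+o(1).\end{aligned}$$
Square and let $k\to\infty$, using weak lower semicontinuity on the left and (1.3) on the right:
$$\|p-q\|^2\le(1-2t)\|p-q\|^2+ct^2\|x_1-p\|^2.$$
Thus $2\|p-q\|^2\le ct\|x_1-p\|^2$, and letting $t\downarrow0$ proves the claim.

Now let $x_{n_k}\rightharpoonup q$ and take $m_k=m(n_k)$. Along a subsequence, $x_{m_k}\rightharpoonup p$. By Step 1, (3.1) and Lemma 2.3, $p\in F$ and (3.2) holds. So $q=p\in F$.

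Every weak cluster point is therefore in $F$. Any two of them satisfy (3.2) for suitable $m_k\ge n_k$, since now $Tq=q$, and so they coincide. A bounded sequence in $E$ with only one weak cluster point converges weakly. □

### 3.2. Strong convergence theorem

**Theorem 3.2.** *Under the assumptions at the start of this section, suppose that $Z\ne\emptyset$. Let $\lambda_n,\delta_n\in[0,1]$ satisfy $\alpha_n+\lambda_n+\delta_n=1$ and $\liminf\delta_n>0$. Then there is a unique sunny nonexpansive retraction $Q$ of $E$ onto $Z$, and for all $u,x_1\in E$ the sequence (1.2) converges strongly to $Qu$.*

*Proof.* Let $p\in Z$. By induction, $\|x_n-p\|\le\max\{\|u-p\|,\|x_1-p\|\}$. Hence the following sequences are bounded:
$$\begin{aligned}s_n&=\|x_n-p\|^2,&h_n&=2\langle u-p,j(x_{n+1}-p)\rangle-s_{n+1},\\ e_n&=s_n-\|y_n-p\|^2\ge0,\qquad&\rho_n&=\|x_{n+1}-Sx_{n+1}\|.\end{aligned}$$
Subtract $p$ from (1.2), pair with $2j(x_{n+1}-p)$, and use $2\langle v,j(w)\rangle\le\|v\|^2+\|w\|^2$. This gives
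$$2s_{n+1}\le\alpha_n(h_n+s_{n+1})+\lambda_n(s_n+s_{n+1})+\delta_n(s_n-e_n+s_{n+1}),$$
that is,
$$s_{n+1}\le(1-\alpha_n)s_n+\alpha_nh_n-\delta_ne_n. \tag{3.3}$$
Bars below denote the means (2.3).

**Step 1. The residual tends to zero in mean.** Fix $K>0$. We claim that
$$\delta_ne_n\ge\alpha_n(K\rho_n-1)\quad\text{for all large }n.$$
Otherwise $e_n\to0$ and $\rho_n>1/K$ along a subsequence. Along it, Lemma 2.1 gives $x_n-Sx_n\to0$ and
$$x_{n+1}-x_n=\alpha_n(u-x_n)+\delta_n(y_n-x_n)\to0.$$
Hence $\rho_n\to0$ along that subsequence, a contradiction.

Insert the claim into (3.3). Lemma 2.4 yields $0\le s_{n+1}\le\bar h_n+1-K\bar\rho_n+o(1)$. Since $\{\bar h_n\}$ is bounded and $K$ is arbitrary, $\bar\rho_n\to0$.

**Step 2. The center of the iterates lies in $Z$.** For $y\in E$, let $\phi_n(y)$ be the $n$th mean of $\{\|x_{k+1}-y\|^2\}_{k\ge1}$, and put
$$\phi(y)=\limsup_n\phi_n(y).$$
The function $\phi$ is convex, Lipschitz on bounded sets and coercive. By reflexivity it has a minimizer $z$.

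This minimizer is unique. Indeed, for $y\ne z$, (2.1) shows that $\gamma=\inf_k\Delta(x_k-y,x_k-z)>0$, and (2.2) gives
$$2\phi(z)\le2\phi\Big(\frac{y+z}2\Big)\le\phi(y)+\phi(z)-\gamma.$$

Since $\|x_{k+1}-Sz\|\le\|x_{k+1}-z\|+\rho_k$, there is a constant $C$ with $\phi_n(Sz)\le\phi_n(z)+C\bar\rho_n$. By Step 1, $\phi(Sz)\le\phi(z)$. Hence $Sz=z$, that is, $z\in Z$.

**Step 3. The iterates converge to the center.** Take $p=z$ in the definitions of $s_n$, $e_n$ and $h_n$. For $0<t<1$, put $w=z+t(u-z)$. By (1.3),
$$\|x_{n+1}-w\|^2+th_n\le(1-t)\|x_{n+1}-z\|^2+ct^2\|u-z\|^2.$$
Take means. As $s_{n+1}\le\bar h_n+o(1)$ by (3.3) and Lemma 2.4, we get
$$\phi_n(w)+ts_{n+1}\le(1-t)\phi_n(z)+ct^2\|u-z\|^2+o(1). \tag{3.4}$$
Both terms on the left are nonnegative. Dropping the second and using $\phi(z)\le\phi(w)$ gives $\phi(z)\le ct\|u-z\|^2$ for every $t\in(0,1)$. So $\phi(z)=0$. Dropping the first instead now gives $\limsup s_n\le ct\|u-z\|^2$ for every such $t$. Thus $x_n\to z$.

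**Step 4. Identifying the limit.** Return to an arbitrary $p\in Z$. Then
$$s_n\to\|z-p\|^2,\qquad h_n\to h:=2\langle u-p,j(z-p)\rangle-\|z-p\|^2.$$
For any $\varepsilon>0$, apply Lemma 2.4 to (3.3) with $\xi_n\equiv h+\varepsilon$. It follows that $\|z-p\|^2\le h$, which is (2.4). Since $u$ was arbitrary, Lemma 2.5 shows that $Q$ exists, is unique, and satisfies $Qu=z$. □

## 4. Numerical example

**Example 4.1.** In this example the iterates can be computed exactly. Take the Euclidean plane, $A=0$ and $B(\xi,\eta)=T(\xi,\eta)=(0,\eta)$. Then $Z=\mathbb R\times\{0\}$ and $F=\{(0,0)\}$. Conditions (i) and (ii) hold with $\alpha=1$, $c=3/2$, $r_n=1$ and $\alpha_n=1/(n+1)$.

Starting from $x_1=(1,1)$, scheme (1.1) gives $x_n=(1/n,\,1/n!)\to(0,0)$.

With $u=(1,1)$, $x_1=(0,1)$ and $\lambda_n=0$, scheme (1.2) gives $x_n=(1-1/n,\,1/n)\to(1,0)=Qu$. Here the step size exceeds $\alpha/c$. The means (2.3) are the averages $(\xi_1+\dots+\xi_n)/(n+1)$, and the function minimized in the proof is $\phi(y)=\|y-(1,0)\|^2$.
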